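# Proving Separability in Multiagent Planning by Drawing Outcomes in Advance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networked distributed POMDPs (ND-POMDPs) describe teams of agents whose rewards couple only small groups. Dibangoye, Amato, Buffet and Charpillet showed that, in this model, the value of any joint policy is a sum of linear functions of marginal occupancy states, one function per group. Their proof is a backward induction that carries marginal distributions through the Bellman equation. In this paper, we give a proof that requires no calculation with the dynamics. Once all random outcomes are drawn in advance, the total reward of a group is a function of that group's starting states and histories. Averaging over the draw gives the theorem, for every joint policy, time step and occupancy state.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

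**Keywords:** ND-POMDPs, occupancy states, value decomposition, random mappings

## 1. INTRODUCTION

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams that act on private information. Solving them optimally is NEXP-hard [1], so exact methods for large teams depend on structure. In ND-POMDPs [8], agents evolve independently apart from a shared state that none of them controls, and the reward is a sum over small groups, called factors.

Nair et al. [8] showed that the value of a joint policy then splits over the factors. This property has since been used in dynamic programming [5] and in planning by inference [6]. Oliehoek et al. [10] and Syed and Bai [12] studied more general models by tracing how dependencies spread over time. Chen and Peng [2] characterized when values decompose in fully observable problems. Building on the reduction of Dec-POMDPs to continuous-state MDPs [3], Dibangoye et al. [4, Theorem 2] proved that ND-POMDP value functions are *additively weakly separable and linear* (AWSL) in the occupancy state. This theorem is the basis of their exact algorithm.

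This paper contributes a simpler proof of that theorem. Its one device, drawing all randomness before the process starts, is classical. It is the random mapping representation of a Markov chain [7, Section 1.2], and Ng and Jordan [9] used it, under the name of *scenarios*, to make POMDPs deterministic for policy search. Related observations appear in multiagent work. Scharpff et al. [11] split the return of a single execution into local returns. Wang et al. [13] couple action draws to bound the influence of distant agents. Zhao and Li [14] use the fact that, under per-agent dynamics, an agent's process does not change when its teammates do. Here we draw the outcomes separately for each agent and for the shared state, after which separability can be read off the equations of motion.

## 2. BACKGROUND

This section fixes the model, in the notation of [4].

### 2.1 Dec-POMDPs and ND-POMDPs

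A Dec-POMDP has $N$ agents, a horizon $T$, and finite sets of states $S$, joint actions $A=\prod_i A_i$ and joint observations $Z=\prod_i Z_i$. Taking joint action $a$ in state $s$ earns reward $r(s,a)$. It leads to state $s'$ and joint observation $z$ with probability $p^{a,z}(s,s')$. We write $[m\colon n]=\{m,\dots,n\}$.

**Definition 1.** *In an **ND-POMDP**, $S=S_0\times S_1\times\dots\times S_N$, and*

$$p^{a,z}(s,s') = p_0(s_0,s_0')\prod_{i=1}^N p_i^{a_i,z_i}(s_i,s_0,s_i'), \tag{1}$$

$$r(s,a)=\sum_u r_u(s_u,a_u). \tag{2}$$

*Here $p_0$ is a probability distribution in $s_0'$, and $p_i$ is one in $(s_i',z_i)$. The sum ranges over given factors $u\subseteq[1\colon N]$, which may overlap, with $s_u=(s_0,(s_i)_{i\in u})$ and $a_u=(a_i)_{i\in u}$.*

The definition in [4] also requires a product initial distribution. We do not need this assumption.

### 2.2 Policies, Occupancy States and Values

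The step-$t$ history of agent $i$ is $\theta_i^t=(a_i^0,z_i^1,\dots,a_i^{t-1},z_i^t)$. We write $\theta$ for a joint history, $\theta_u=(\theta_i)_{i\in u}$ and $z_u=(z_i)_{i\in u}$. A joint policy $\pi$ gives each agent $i$, at each step $t$, a decision rule $d_i^t$ from its own histories to its own actions.

A step-$t$ *occupancy state* $\eta$ is a probability distribution over pairs $(s,\theta)$ of a state and a step-$t$ joint history. We allow any such distribution, reachable or not. Its marginal on factor $u$ is

$$\eta_{u|\theta_u}(s_u)=\sum_{(s_i,\theta_i)_{i\in[1\colon N]\setminus u}}\eta(s,\theta).$$

An *execution* of $\pi$ from $\eta$ starts with $(s^t,\theta^t)\sim\eta$. At each step $\tau\in[t\colon T-1]$, agent $i$ plays $a_i^\tau=d_i^\tau(\theta_i^\tau)$. Given the past, the next state and joint observation are distributed according to $p$, and each agent appends its action and observation to its history. These rules determine the law of the execution, and hence the value

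$$\upsilon_\pi^t(\eta)=\mathbb E\Big[\sum_{\tau=t}^{T-1}r(s^\tau,a^\tau)\Big].$$

This is the value of $\pi$ in the occupancy MDP of [3, 4], whose step-$\tau$ state is the law of $(s^\tau,\theta^\tau)$ and whose step-$\tau$ reward is $\mathbb E[r(s^\tau,a^\tau)]$.

## 3. DRAWING OUTCOMES IN ADVANCE

We first prove the main theorem of [4] directly from the definitions. We then recover the consequences on which its algorithm relies.

### 3.1 Separable Value Functions

**Theorem 1** ([4, Theorem 2]). *In an ND-POMDP, for every joint policy $\pi$ and step $t\in[0\colon T]$, the value function $\upsilon^t_\pi$ is AWSL: there are vectors $\alpha^t_{u|\theta_u}$ such that every step-$t$ occupancy state $\eta$ satisfies*

$$\upsilon_\pi^t(\eta)=\sum_u\sum_{s_u,\theta_u}\eta_{u|\theta_u}(s_u)\,\alpha^t_{u|\theta_u}(s_u).$$

**Proof.** For every step $\tau$, agent $i$ and value of the arguments, draw an outcome $\omega_0^\tau(s_0)\in S_0$ from $p_0$ and an outcome $\omega_i^\tau(s_i,s_0,a_i)\in S_i\times Z_i$ from $p_i$. Make all these draws independent of one another and of $(s^t,\theta^t)\sim\eta$, and call the resulting finite table $\omega$. Run $\pi$ by looking up outcomes in the table:

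$$s_0^{\tau+1}=\omega_0^\tau(s_0^\tau),\qquad a_i^\tau=d_i^\tau(\theta_i^\tau),\qquad (s_i^{\tau+1},z_i^{\tau+1})=\omega_i^\tau(s_i^\tau,s_0^\tau,a_i^\tau), \tag{3}$$

with $\theta_i^{\tau+1}=(\theta_i^\tau,a_i^\tau,z_i^{\tau+1})$. The step-$\tau$ entries are independent of the run so far, and step $\tau$ reads $N+1$ of them, so its outcome has the product law (1). The run is therefore an execution of $\pi$ from $\eta$.

The equations for $s_0$ and for the agents in a factor $u$ mention no other agent. Hence they determine the total reward $\sum_{\tau=t}^{T-1} r_u(s_u^\tau,a_u^\tau)$ as a function $G_u^t(s_u^t,\theta_u^t,\omega)$. Set $\alpha^t_{u|\theta_u}(s_u)=\mathbb E[G_u^t(s_u,\theta_u,\omega)]$, an average over $\omega$ alone that does not involve $\eta$. By (2), and because $\omega$ is independent of $(s^t,\theta^t)$,

$$\upsilon_\pi^t(\eta)=\sum_u\mathbb E\big[G_u^t(s_u^t,\theta_u^t,\omega)\big]=\sum_u\sum_{s_u,\theta_u}\eta_{u|\theta_u}(s_u)\,\alpha^t_{u|\theta_u}(s_u).\qquad\square$$

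Taking $\pi$ optimal for the initial distribution gives the separability of what [4] calls the optimal value functions with respect to that distribution.

The proof also covers two common variants of the model. If $p_i$ depends on the new shared state as well, give $\omega_i^\tau$ the extra argument $s_0^{\tau+1}$. If agents randomize their actions privately, draw each $d_i^\tau(\theta_i)$ in advance as one more independent entry of $\omega$.

### 3.2 Separable Sufficient Statistics

The algorithm of [4] stores only marginals, and it computes both the marginals and the vectors $\alpha$ one factor at a time [4, Theorem 3 and Section 4.1]. The proof above used neither computation, but its construction justifies both. Let

$$p_u^{a_u,z_u}(s_u,s_u')=p_0(s_0,s_0')\prod_{i\in u}p_i^{a_i,z_i}(s_i,s_0,s_i'),$$

and let $d_u^t(\theta_u)=(d_i^t(\theta_i))_{i\in u}$.

**Corollary 1.** *The marginals of $\eta$ on the factors determine $\max_\pi\upsilon_\pi^t(\eta)$ and the policies that attain it. Moreover, fix $\pi$ and $t<T$, and let $\eta'$ be the occupancy state that follows $\eta$. For $a_u=d_u^t(\theta_u)$,*

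$$\eta'_{u|\theta_u,a_u,z_u}(s_u')=\sum_{s_u}\eta_{u|\theta_u}(s_u)\,p_u^{a_u,z_u}(s_u,s_u'), \tag{4}$$

$$\alpha^t_{u|\theta_u}(s_u)=r_u(s_u,a_u)+\sum_{s_u',z_u}p_u^{a_u,z_u}(s_u,s_u')\,\alpha^{t+1}_{u|\theta_u,a_u,z_u}(s_u'), \tag{5}$$

*where $\alpha^T=0$. For any other $a_u$, the left side of (4) is zero.*

**Proof.** By Theorem 1, the marginals determine the value of each of the finitely many joint policies. This gives the first claim.

Starting from $(s_u,\theta_u)$, the equations (3) for factor $u$ play $a_u=d_u^t(\theta_u)$ and read $|u|+1$ independent step-$t$ entries. They therefore produce $(s_u',z_u)$ with probability $p_u^{a_u,z_u}(s_u,s_u')$. Weighting by the probability of the starting point gives (4) and the last claim. Finally,

$$G_u^t(s_u,\theta_u,\omega)=r_u(s_u,a_u)+G_u^{t+1}\big(s_u',(\theta_u,a_u,z_u),\omega\big).$$

The function $G_u^{t+1}$ reads only entries of later steps, which are independent of $(s_u',z_u)$. Taking expectations gives (5). $\square$

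## 4. COMPARISON WITH EARLIER PROOFS

The usual argument works with probability laws and has two stages. It first sums out the other agents to obtain a transition law for each factor. It then shows that this reduction persists over the whole horizon.

- In Dibangoye et al. [4], the first stage is the marginal update (4), which their proof of Theorem 2 uses and their Theorem 3 establishes. The second is a backward induction, with separate calculations for the immediate reward, the future reward and their sum.
- Chen and Peng [2, Theorem 1] give a short proof of an analogous statement for fully observable, discounted problems with one reward term per agent, allowing some coupled dynamics. They expand the solution of the Bellman equation in powers of the transition matrix. A tensor identity then removes the other agent from each power, one step at a time.
- The most condensed version says that $(s_u^\tau,\theta_u^\tau)$ is itself a Markov chain and applies linearity of expectation. A projection of a Markov chain need not be Markov, so this version still has to compute the projected kernel and deduce that it governs the law of the projected trajectory.

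The proof of Theorem 1 needs no Bellman equation, no marginal update and no transition law for a factor. It checks a transition probability only once, for the whole team, where the required identity is assumption (1) itself. The dependence on time is handled by substitution in (3).

The proof also establishes more than an identity of expectations. For each fixed $\omega$, changing the starting states, histories or policies of the agents outside $u$ leaves the entire trajectory of factor $u$ unchanged.

## 5. CONCLUSION

We have given a short, self-contained proof that ND-POMDP value functions are additively weakly separable and linear in the occupancy state. With the outcomes drawn in advance, each factor follows its own closed system of deterministic equations. Its return is then a function of its own starting point, and the separable value function is the average of the sum of these returns.
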